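# On the maximal domains of pseudoconvexity of a quadratic fractional function: a first-order proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of the theorem of Cambini and Martein which describes the open convex sets where the ratio of a nonconvex quadratic function to a positive, nonconstant affine function is pseudoconvex. The proof starts from the definition of pseudoconvexity and needs only two algebraic identities, the diagonalization of a quadratic form and one-variable calculus. The original statement is amended in two places: a misprint is corrected, and a hyperplane must be removed in one case where the quadratic form has rank one. The criterion for pseudoconvexity on the nonnegative orthant is recovered as an application.

**KeyWords** Pseudoconvexity, fractional programming, quadratic forms.

**Mathematics Subject Classification** 26B25, 90C32.

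## 1 Introduction

Pseudoconvexity is useful in optimization because it makes first-order conditions sufficient for a global minimum, but explicit tests for it exist only for special classes of functions. Quadratic functions were settled by Martos, Cottle, Ferland and Schaible (see [1, 9]). The ratio of a quadratic function to an affine one was studied by A. Cambini, Crouzeix and Martein [2] on the half-space where the denominator is positive; see also R. Cambini and Carosi [5]. A. Cambini and Martein [4, Theorem 2.5] then described all the open convex sets on which such a ratio is pseudoconvex.

Their proof, the only one known to us, relies on:

- the Hessian of the ratio and the second-order characterization of pseudoconvexity;
- necessary conditions on the inertia and on the range of the matrix, quoted from [2];
- two lemmas and a decomposition into convex cones for forms with one negative eigenvalue, quoted from [3];
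- a description of the set of all critical points.

The proof given here uses none of these. An exact formula for the increment of the ratio disposes of every direction in which the numerator is convex. Along any other direction, pseudoconvexity just means that the derivative never vanishes. After diagonalization, this says that a linear equation has no solution in an open ball, and the inertia condition, the range condition and the inequality defining the domains are all read from that one fact.

Section 2 contains the whole proof, together with a counterexample to the original statement in rank one. Section 3 is an application to the nonnegative orthant. References serve only to give credit: no result from them is used.

## 2 Maximal domains of pseudoconvexity

Let $Q$ be a symmetric matrix of order $n$ which is not positive semidefinite, and let $\nu_-(Q)\ge1$ be the number of its negative eigenvalues. Given $q,d\in\mathbb R^n$ with $d\neq0$, and $q_0,d_0\in\mathbb R$, put

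$$\ell(x)=d^Tx+d_0,\qquad f(x)=\frac{\frac12x^TQx+q^Tx+q_0}{\ell(x)},\qquad x\in D=\{x:\ell(x)>0\}.$$

The function $f$ is *pseudoconvex* on a convex set $X\subseteq D$ if

$$x,\ x+h\in X,\quad \nabla f(x)^Th\ge0\ \Longrightarrow\ f(x+h)\ge f(x).$$

Throughout, $S$ is a nonempty open convex subset of $D$. A vector $h$ is called *negative* if $h^TQh<0$.

We begin with a known fact of linear algebra (see Crouzeix and Ferland [6], and compare [4, Theorem 2.1]). Note that $z^TQz$ depends only on $Qz$, since it does not change when a vector of $\operatorname{Ker}Q$ is added to $z$.

**Theorem 2.1** *A vector $y$ is orthogonal to no negative vector if and only if $\nu_-(Q)=1$, $y\ne0$, and $y=Qz$ for some $z$ with $z^TQz\le0$.*

**Proof** Both conditions are unchanged when $Q,y$ are replaced by $P^TQP,\ P^Ty$ with $P$ nonsingular. So we may suppose that

$$h=(t,u,w),\qquad h^TQh=\|u\|^2-\|t\|^2,\tag{2.1}$$

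where $t$ has $\nu_-(Q)$ components and the blocks $u,w$ may be absent. Split $y=(y_1,y_2,y_3)$ in the same way.

If $\nu_-(Q)\ge2$, some negative vector $(t,0,0)$ is orthogonal to $y$, and both conditions fail.

If $\nu_-(Q)=1$, the negative vectors are the nonzero multiples of the vectors $(1,u,w)$ with $\|u\|<1$. The equation $y_1+y_2^Tu+y_3^Tw=0$ has no solution with $\|u\|<1$ exactly when

$$y\neq0,\qquad y_3=0,\qquad \|y_2\|\le|y_1|.$$

Here $y_3=0$ means that $y=Qz$ for some $z$, and then $z^TQz=\|y_2\|^2-y_1^2$. □

Now set $g(x)=\ell(x)\nabla f(x)=Qx+q-f(x)d$. For $x,\ x+h\in D$ we have

$$\ell(x+h)\,[f(x+h)-f(x)]=g(x)^Th+\tfrac12h^TQh.\tag{2.2}$$

Indeed, with $\alpha=f(x)$, this is the expansion at $x$ of the quadratic polynomial $\ell f-\alpha\ell$, which vanishes at $x$. Passing to this polynomial is a standard device of fractional programming (see [7, 8]). Since $Q\ne0$, (2.2) shows that *$f$ is not constant on any nonempty open set*.

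The condition in the next theorem is derived in [4] from the second-order characterization. We obtain it directly from the definition.

**Theorem 2.2** *The function $f$ is pseudoconvex on $S$ if and only if $g(x)^Th\ne0$ for all $x\in S$ and all negative $h$.*

**Proof** If $g(x)^Th=0$ with $x\in S$ and $h$ negative, then (2.2) gives $f(x+\lambda h)<f(x)$ for small $\lambda>0$, so $f$ is not pseudoconvex on $S$.

Conversely, suppose that the condition holds, and let $x,\ x+h\in S$ with $g(x)^Th\ge0$. If $h$ is not negative, then $f(x+h)\ge f(x)$ by (2.2). If $h$ is negative, the derivative of $\lambda\mapsto f(x+\lambda h)$ is continuous, is nonnegative at $0$ and has no zero in $[0,1]$. Hence it is positive, and $f(x+h)>f(x)$. □

Whenever there are vectors $s,\bar x$ with $Qs=-q$ and $Q\bar x=d$, we define, following [4],

$$a=d^T\bar x,\qquad b=d^Ts+d_0,\qquad c=s^TQs-2q_0,$$

$$p(\alpha)=a\alpha^2+2b\alpha+c,\qquad Q(x,\alpha)=(x-s-\alpha\bar x)^TQ(x-s-\alpha\bar x).$$

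Expanding gives $Q(x,\alpha)=x^TQx+2(q-\alpha d)^Tx+s^TQs+2\alpha d^Ts+a\alpha^2$, that is,

$$Q(x,\alpha)=2\ell(x)\,[f(x)-\alpha]+p(\alpha),\qquad x\in D,\ \alpha\in\mathbb R.\tag{2.3}$$

This identity merges two computations of [4], made there for $\alpha=f(x)$ and for $p(\alpha)=0$. In particular, the vector $z(x)=x-s-f(x)\bar x$ satisfies

$$Qz(x)=g(x),\qquad z(x)^TQz(x)=p(f(x)).\tag{2.4}$$

**Theorem 2.3** *Let $Q$ be not positive semidefinite. The following four conditions together are necessary and sufficient for $f$ to be pseudoconvex on $S$:*

*i) $\nu_-(Q)=1$;*

*ii) the equations $Qs=-q$ and $Q\bar x=d$ are solvable;*

*iii) $p(f(x))\le0$ for all $x\in S$;*

*iv) $f$ has no critical point in $S$.*

*If $\operatorname{rank}Q\ge2$, then iv) follows from the other three.*

**Proof** Let $f$ be pseudoconvex on $S$. By Theorems 2.1 and 2.2, the vector $q-f(x)d=g(x)-Qx$ lies in the range of $Q$ for every $x\in S$. Since $f$ takes at least two values on $S$, both $d$ and $q$ lie in that range. So ii) is necessary. Once ii) holds, Theorems 2.1 and 2.2 and (2.4) say precisely that pseudoconvexity is equivalent to i), iii) and iv).

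For the last assertion, let $x$ be a critical point and $\alpha=f(x)$. By (2.4), $p(\alpha)=0$ and $0=\bar x^TQz(x)=d^Tz(x)=\ell(x)-b-a\alpha$. Thus

$$p(\alpha)=0,\qquad p'(\alpha)=2\ell(x)>0,\tag{2.5}$$

so $p$ is positive immediately to the right of $\alpha$. If $x\in S$, then iii) forces $x$ to be a local maximum point of $f$. By (2.2), $Q$ is then negative semidefinite, and by i) it has rank one. □

It remains to solve the inequality $p\le0$. We write:

- $\Delta=b^2-ac$;
- $\alpha_1<\alpha_2$ for the roots of $p$, when $a\neq0$ and $\Delta>0$;
- $\bar\alpha=-c/(2b)$ for the root of $p$, when $a=0$ and $b\ne0$;
- $S^-(\alpha)=\{x\in D:Q(x,\alpha)\le0\}$ and $S^+(\alpha)=\{x\in D:Q(x,\alpha)\ge0\}$.

**Theorem 2.4 (Main theorem)** *Let $\nu_-(Q)=1$, $Qs=-q$ and $Q\bar x=d$. Then $f$ is pseudoconvex on a nonempty open convex set $S\subseteq D$ if and only if one row of the following table holds.*

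| Case | Data | Condition on $S$ |
|---|---|---|
| i) | $a=0,\ b>0$ | $S\subseteq S^-(\bar\alpha)$ |
| ii) | $a=0,\ b<0$ | $S\subseteq S^+(\bar\alpha)$ |
| iii) | $a=b=0,\ c\le0$ | none |
| iv) | $a<0,\ \Delta\le0$ | none |
| v) | $a<0,\ \Delta>0,\ \operatorname{rank}Q\ge2$ | $S\subseteq S^-(\alpha_1)$ or $S\subseteq S^+(\alpha_2)$ |
| v′) | $a<0,\ \Delta>0,\ \operatorname{rank}Q=1$ | $S$ misses the hyperplane $\ell(x)=\sqrt\Delta$ |
| vi) | $a>0,\ \Delta>0$ | $S\subseteq S^+(\alpha_1)\cap S^-(\alpha_2)$ |

**Proof** Suppose first that $\operatorname{rank}Q\ge2$. By Theorem 2.3, $f$ is pseudoconvex on $S$ exactly when $f(S)\subseteq\{p\le0\}$. In cases i), ii), iii), iv), v), vi), the set $\{p\le0\}$ is, respectively,

$$(-\infty,\bar\alpha],\quad[\bar\alpha,+\infty),\quad\mathbb R,\quad\mathbb R,\quad(-\infty,\alpha_1]\cup[\alpha_2,+\infty),\quad[\alpha_1,\alpha_2].\tag{2.6}$$

For all other data it has at most one point. Now $f(S)$ is an interval with more than one point, and for a root $\alpha$ of $p$, (2.3) gives $S^-(\alpha)=\{f\le\alpha\}$ and $S^+(\alpha)=\{f\ge\alpha\}$. The table follows.

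Suppose now that $\operatorname{rank}Q=1$. Then $Q$ is negative semidefinite, so $p(f)\le0$ on $D$ by (2.4), and only the critical points have to be excluded. From $Q\bar x=d\neq0$ we get $a<0$ and $Q=dd^T/a$. Hence $Q(x,0)=(\ell(x)-b)^2/a$, and (2.3) with $\alpha=0$ becomes

$$f(x)=\frac1{2a}\left(\ell(x)-2b+\frac{\Delta}{\ell(x)}\right).$$

So $x\in D$ is critical exactly when $\ell(x)^2=\Delta$, which gives iv) and v′). □

**Remark 2.1** Theorem 2.4 is [4, Theorem 2.5], stated as an equivalence and with two amendments. In vi), the set printed in [4] is $S^-(\alpha_1)\cap S^+(\alpha_2)$, which is empty. This is a misprint, and Example 3.2 of [4] uses the correct set. Moreover, [4] asserts v) for every rank. The next example shows that rank one must be treated separately.

**Example 2.1** Let $n=1$ and $f(x)=-x^2/(x+1)$ on $D=(-1,+\infty)$. Here $Q=-2$, $s=0$ and $\bar x=-\frac12$, so $a=-\frac12$, $\Delta=1$, $\alpha_1=0$ and $S^-(\alpha_1)=D$. Yet $f$ is not pseudoconvex on any open interval containing $0$, since $0$ is a strict maximum point. In agreement with v′), the maximal open intervals of pseudoconvexity are $(-1,0)$ and $(0,+\infty)$.

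## 3 Pseudoconvexity on the nonnegative orthant

The same tools give the criterion of [4, Theorem 3.3], and show that it is not affected by the rank-one exception. Inequalities between vectors or matrices are meant entrywise. For a root $\alpha$ of $p$, let $(N_\alpha)$ be the condition

$$Q\le0,\qquad q-\alpha d\le0,\qquad q-\alpha d\neq0,\qquad q_0-\alpha d_0\le0.$$

**Theorem 3.1** *Let $\nu_-(Q)=1$, $d\ge0$, $d\neq0$ and $d_0>0$. Then $f$ is pseudoconvex on $X=\mathbb R^n_+$ exactly when the equations $Qs=-q$, $Q\bar x=d$ are solvable and one of these cases occurs:*

*i) $a=0$, $b>0$ and $(N_{\bar\alpha})$ holds;*

*ii) $a=0$, $b<0$ and $X\subseteq S^+(\bar\alpha)$;*

*iii) $a=b=0$ and $c\le0$;*

*iv) $a<0$ and $\Delta\le0$;*

*v) $a<0$, $\Delta>0$, and either $(N_{\alpha_1})$ holds or $X\subseteq S^+(\alpha_2)$.*

**Proof** The four conditions of Theorem 2.3, with $X$ in place of $S$, characterize pseudoconvexity on $X$. Indeed, the proof of their sufficiency did not use openness. The first three are necessary by Theorem 2.3 applied to the interior of $X$, and by continuity. A critical point in $X$ would be a minimum point on $X$ by pseudoconvexity, and a local maximum point on $X$ by (2.5). Then $f$ would be constant on a nonempty open set, so the fourth condition is necessary too.

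Since $x^TQx\ne0$ for some $x\in X$, the interval $f(X)$ is unbounded. Hence $p(f)\le0$ on $X$ means that $f(X)$ lies in one of the unbounded intervals in (2.6). If that interval is $\mathbb R$ or $[\alpha,+\infty)$, it contains no critical value, by (2.5). This gives ii), iii), iv) and the second alternative of v).

For an interval $(-\infty,\alpha]$ we must show that $(N_\alpha)$ holds if and only if $X\subseteq S^-(\alpha)$ and $X$ contains no critical point. Put $v=s+\alpha\bar x$ and $r=q-\alpha d=-Qv$. Using (2.3) at the origin, we find

$$B(x,y):=(x-v)^TQ(y-v)=x^TQy+r^T(x+y)+2(q_0-\alpha d_0).$$

If $(N_\alpha)$ holds, then $Q(x,\alpha)=B(x,x)\le0$ on $X$. A critical point $x\in X$ would have value $\alpha$ by (2.5), so that $Qx+r=0$. This is impossible, because $Qx\le0$, $r\le0$ and $r\ne0$.

Conversely, write $x-v=(t(x),u(x),w(x))$ in the coordinates (2.1). The inclusion $X\subseteq S^-(\alpha)$ says that $\|u(x)\|\le|t(x)|$ on $X$. If $t(x)=0$ for some $x\in X$, then $x-v\in\operatorname{Ker}Q$, so $f(x)=\alpha$ by (2.3) and $x$ is critical, which is excluded. Thus $t$ has no zero and constant sign on $X$, and the Cauchy–Schwarz inequality gives

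$$B(x,y)=u(x)^Tu(y)-t(x)t(y)\le0,\qquad x,y\in X.$$

Let $e_i$ be the $i$-th unit vector. Taking $(x,y)=(\lambda e_i,\lambda e_j)$ and $(\lambda e_i,0)$ with $\lambda\to+\infty$, and then $(x,y)=(0,0)$, we obtain $Q\le0$, $r\le0$ and $q_0-\alpha d_0\le0$. Finally, $r\neq0$ because $t(0)\ne0$. □
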